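# Entropy Estimation from Sublinear Samples for Linear Families of Densities, with Application to Hyperspherical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a density $f$ lies in a known linear space of dimension $D$, on any $\sigma$-finite measure space. We construct an entropy estimator from $n$ observations whose root mean squared error is at most an absolute constant times $D/(n\ln n)+\{(1+\mathrm{Var}_f[\ln f(X)])/n\}^{1/2}$. Thus the logarithmic saving in sample size known for finite alphabets holds for every linear family. Cross entropy and Kullback-Leibler (KL) divergence are treated under a bounded likelihood ratio. On a hypersphere of fixed dimension, for polynomial densities of large degree and $n\ge D/\ln D$, the minimax error has exact order $D/(n\ln D)+(\ln D)/\sqrt n$. For arbitrary von Mises-Fisher mixtures on $\mathbb S^{p-1}$ with $p$ fixed and concentrations at most $\kappa\to\infty$, uniformly consistent estimation in mean square is possible if and only if $n\ln\kappa/\kappa^{(p-1)/2}\to\infty$. On the polynomial class, the worst-case bias of the $k$-nearest neighbor estimator does not vanish when $n=o(D)$, for any choice of $k$.

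**Keywords:** hyperspherical distribution; differential entropy; minimax rate; Lewis weights; polynomial approximation; von Mises-Fisher mixture

## 1. Introduction

Let $X$ have density $f$ with respect to a measure $\nu$. We wish to estimate

$$H(f)=-\int f\ln f\,d\nu \tag{1}$$

from $n$ independent copies of $X$.

Nearest neighbor estimators of (1) go back to Kozachenko and Leonenko [1]. Li *et al.* [2] constructed $k$-nearest neighbor (knn) estimators of entropy, cross entropy and KL-divergence on the unit hypersphere $\mathbb S^{p-1}\subset\mathbb R^p$. Penrose and Yukich [3] proved limit theorems on manifolds. Laurent [4] and Berrett *et al.* [5] obtained efficient estimators under smoothness assumptions, together with restrictions on the regions where $f$ is small. Ghosh *et al.* [6] proved a central limit theorem for a likelihood-based estimator at a fixed Gaussian mixture.

One motivation in [2] is diffusion imaging, where entropy measures the anisotropy of a distribution of orientations. Özarslan *et al.* [7] described such profiles by polynomials on the sphere. McGraw *et al.* [8] used von Mises-Fisher (vMF) mixtures. These densities can be very small on large sets, and their complexity grows with the angular resolution. This raises the question of how many observations are needed at a given resolution.

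For a distribution on $D$ symbols the answer is known. Paninski [9] showed that $o(D)$ observations suffice, and Valiant and Valiant [10] found the threshold $D/\ln D$. Wu and Yang [11] and Jiao *et al.* [12] proved that, above this threshold, the minimax root mean squared error (RMSE) has order

$$\frac{D}{n\ln D}+\frac{\ln D}{\sqrt n}. \tag{2}$$

They estimate an approximating polynomial without bias, a method used earlier by Lepski *et al.* [13]. Han *et al.* [14] carried it over to densities of smoothness at most two. The proofs in [11,12,14] use local counts or nonnegative kernels, whose noise is small wherever their mean is small. In a general linear space, an unbiased estimate of $f(x)$ needs a signed kernel that may not be local, and its noise need not be small where $f$ is.

In this paper, we show that linearity alone is enough. If $f$ belongs to a known subspace of $L^1(\nu)$ of dimension $D$, with $\nu$ $\sigma$-finite, and $\ln f(X)$ has finite variance, our estimator satisfies

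$$\big\{E(\hat H-H(f))^2\big\}^{1/2}\le C\left\{\frac{D}{n\ln n}+\sqrt{\frac{1+\mathrm{Var}_f[\ln f(X)]}{n}}\right\} \tag{3}$$

with an absolute constant $C$. No smoothness, locality or lower bound on $f$ is assumed. Histograms are the special case of a space spanned by indicators of disjoint sets. The result also covers spherical polynomials, splines, and mixtures of any $D$ known components in any dimension.

The main step is to learn from the data a weight that essentially dominates $f$ and exceeds $2f$ by a total mass of order at most $D\ln n/n$. The weight is chosen so that the associated reproducing kernel is uniformly small. This kernel then takes the place of the histogram bins. We use a variant of the change of density of Lewis [15], computed by the iteration of Cohen and Peng [16]. The repeated refinement of the weight resembles the refinement of leverage scores by Cohen *et al.* [17].

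Section 2 constructs the estimator and proves (3). Section 3 treats cross entropy and KL-divergence. Section 4 gives upper and lower bounds for hyperspherical models and a comparison with the knn estimator. Section 5 concludes.

## 2. Construction of the Entropy Estimator

Let $(\Omega,\nu)$ be $\sigma$-finite. Integrals are with respect to $\nu$, and relations between functions hold almost everywhere. In this section $\lesssim$ hides an absolute constant. Estimators may be randomized, since averaging over the randomization does not increase the RMSE.

We use a training sample $Y_1,\dots,Y_n$ with density $g$ and an independent evaluation sample $X_1,\dots,X_n$ with density $f$. For entropy, $f=g$ and these are two halves of one sample. The following conditions, with $D\ge1$ and $0\le\varepsilon\le1$, also allow the linear model to hold only approximately.

$(A_1)$: $\mathcal V\subset L^1(\nu)$ is a linear space of dimension at most $D$, and $g\le u$ for a function $u>0$ with $\int u\le D$.

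$(A_2)$: $\Omega$ is partitioned into at most $D$ cells, and $\mathcal V$ is closed under multiplication by their indicators. A function $q\ge0$ has integral at most $\varepsilon/D$ over each cell, and $|g-h|\le q$ for some $h\in\mathcal V$.

$(A_3)$: Either $f=g$, in which case we put $R=1$, or $\varepsilon=0$ and $f\le Rg$ for some $R\ge1$.

Everything here is known except $f,g,h$ and $R$. If $g\in\mathcal V$, then $(A_2)$ holds with one cell, $q=0$ and $\varepsilon=0$.

Let $A$ be a large absolute constant, and let $n_0$ be large in terms of $A$. Until the proof of Theorem 2.7, assume that $n\ge n_0$ and $D\le n^2$. Put

$$N=\frac n4,\qquad K=\lceil 8\ln n\rceil,\qquad m=2K,\qquad \delta=m^{-2},$$

$$\tau=\frac{A\ln n}{n}+\frac{2\varepsilon}{D\delta},\qquad \beta=\tau D,\qquad \rho=\frac{D}{n\ln n}+\varepsilon .$$

Then

$$\beta\ge\max(D/n,\,2\varepsilon/\delta),\qquad \delta\beta\lesssim\rho,\qquad \beta/n\lesssim\rho^2+1/n. \tag{4}$$

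### 2.1. Choice of the Weight

Let $w>0$ be integrable, and let $a$ be a vector-valued function. We call $(w,a)$ a *$\tau$-regular pair* if the coordinates of $wa$ form a basis of $\mathcal V$, each supported in one cell, and

$$\int aa^Tw=I,\qquad \|a(x)\|^2\le 1/\tau .$$

In particular, $a(x)^Ta(y)=0$ when $x$ and $y$ lie in different cells.

**Lemma 2.1.** *For every integrable $b>0$ and every $\tau'>0$, there is a $\tau'$-regular pair with $w\ge b$ and $\int(w-b)\le\tau'D$.*

*Proof.* Let $v$ be the vector of a basis of $\mathcal V$ whose elements are each supported in one cell. For a positive definite matrix $M$, put

$$w_M=(b^2+\tau'v^TMv)^{1/2},\qquad \Psi(M)=\Big(\int vv^T/w_M\Big)^{-1}.$$

The integral is positive definite. It is finite because $\|v\|^2/w_M$ is bounded by a multiple of $\|v\|$.

If $c\ge1$ and $c^{-1}M\preceq M'\preceq cM$, then $c^{-1/2}\le w_{M'}/w_M\le c^{1/2}$. Hence

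$$c^{-1/2}\Psi(M)\preceq\Psi(M')\preceq c^{1/2}\Psi(M).$$

The logarithm of the least such $c$ is a complete metric on positive definite matrices, and $\Psi$ contracts it by one half. The iterates of $\Psi$ starting from $I$ therefore converge to a fixed point $M$. Like the iterates, $M$ is block diagonal with respect to the cells.

Take $w=w_M$ and $a=M^{1/2}v/w$. The fixed point equation gives $\int aa^Tw=I$. Moreover,

$$w^2=b^2+\tau'\|a\|^2w^2.$$

Thus $\|a\|^2\le1/\tau'$ and $0\le w-b\le(w^2-b^2)/w=\tau'\|a\|^2w$. The last function has integral at most $\tau'D$. □

We always use the pair given by this iteration, so it depends measurably on the data whenever $b$ does. For a regular pair, write

$$s=\frac gw,\qquad t(x)=a(x)^T\!\int ag,\qquad \Sigma=\int aa^Tg. \tag{5}$$

**Lemma 2.2.** *Let $(w,a)$ be $\tau'$-regular, with $\tau'\ge\tau$ and $w\ge2q/\delta$. Then*

$$|t-s|\le\delta,\qquad \int(t-s)^2w\le\varepsilon .$$

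*If also $\int(g-w)_+\le n^{-4}$, then $\Sigma\preceq2I$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(w\,d\nu)$ onto the span of the coordinates of $a$, and put $\varphi=(g-h)/w$. Since $\Pi$ fixes $h/w$, we have $t-s=\Pi\varphi-\varphi$. Now $|\varphi|\le\delta/2$. Only the cell containing $x$ contributes to $\Pi\varphi(x)$, so

$$|\Pi\varphi(x)|\le\int|a(x)^Ta(y)|\,q(y)\,d\nu(y)\le\frac{\varepsilon}{D\tau'}\le\frac\delta2.$$

Also $\int(t-s)^2w\le\int\varphi^2w\le\int q^2/w\le\varepsilon$. Finally, $g\le w+(g-w)_+$ gives $\Sigma\preceq(1+n^{-4}/\tau')I\preceq2I$. □

Let $j_0=\lceil\log_8n\rceil$. Extend the training sample to an infinite i.i.d. sequence. Cut from it consecutive batches $\mathcal Y_{j_0},\dots,\mathcal Y_0$ with independent Poisson sizes of means $N_j=2^{-j}N$. The batches are independent Poisson processes. Their total size has mean below $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. That event is handled separately below.

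Start with $b_{j_0}=u+2q/\delta$. For $j=j_0,\dots,0$, let $(w_j,a_j)$ be the pair of Lemma 2.1 for $b_j$ and $\tau_j=2^j\tau$. Set

$$\hat t_j(x)=\frac1{N_j}\sum_{Y\in\mathcal Y_j}a_j(x)^Ta_j(Y)$$

and, if $j\ge1$,

$$b_{j-1}=\Big\{(\hat t_j)_++\frac1{16}\Big\}w_j+\frac{2q}{\delta}. \tag{6}$$

The final pair $(w,a)=(w_0,a_0)$ is independent of $\mathcal Y_0$.

**Lemma 2.3.** *With probability at least $1-n^{-3}$,*

$$\int(g-w)_+\le n^{-4},\qquad \int(w-2g)_+\le5\beta. \tag{7}$$

*Proof.* We show by downward induction that, apart from a failure probability of $n^{-4}$ per step,

$$\int(g-w_j)_+\le n^{-4},\qquad E_j:=\int(w_j-2g)_+\le2^{j+2}\beta+8^{j-j_0}D. \tag{8}$$

For $j=j_0$ this holds because $w_j\ge u\ge g$ and $\int w_j\le D+\beta+2^j\beta$.

Condition on the earlier batches and suppose that (8) holds for some $j\ge1$. Then $\int w_j\le2+E_j\le n^3$. Define $s_j,t_j$ by (5). For fixed $x$, the variable $\xi=a_j(x)^Ta_j(Y)$ satisfies $|\xi|\le1/\tau_j$. By Lemma 2.2, $E\xi^2\le2/\tau_j$.

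Note that $N_j\tau_j=N\tau$, and that $e^z-1-z\le z^2$ for $|z|\le1$. For $|\lambda|\le N\tau$ we therefore have

$$Ee^{\lambda(\hat t_j(x)-t_j(x))}=\exp\Big\{N_jE\big(e^{\lambda\xi/N_j}-1-\lambda\xi/N_j\big)\Big\}\le e^{2\lambda^2/(N\tau)} .$$

Put $Z=(|\hat t_j-s_j|-1/16)_+$. Since $\delta\le1/32$, Lemma 2.2 gives $Z\le(|\hat t_j-t_j|-1/32)_+$. Take $\lambda=N\tau/128\ge1$ and use $z_+\le e^{\lambda z}$. For large $A$,

$$EZ(x)\le2e^{-N\tau/8192}\le n^{-11}.$$

By Markov's inequality, $\int Zw_j\le n^{-4}$ with probability at least $1-n^{-4}$.

Because $s_j\ge0$, (6) implies

$$g-Zw_j\le b_{j-1}\le g+\frac{w_j}{8}+Zw_j+\frac{2q}\delta .$$

The left inequality gives the first part of (8) for $j-1$. The right inequality, Lemma 2.1 and (4) give

$$E_{j-1}\le\frac{E_j}8+n^{-4}+\beta+2^{j-1}\beta\le\frac{E_j}{8}+3\cdot2^{j-1}\beta,$$

which is the second part. At the end, $E_0\le4\beta+D/n\le5\beta$, and the total failure probability is at most $j_0n^{-4}\le n^{-3}$. □

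### 2.2. A Polynomial Substitute for the Logarithm

Let $T_K$ be the Chebyshev polynomial of degree $K$. Define

$$W(z)=\Big(1-\frac z2\Big)^K\,\frac{1-T_K(1-z)}{K^2z},\qquad Q(t)=\int_1^t\frac{1-W(z)}{z}\,dz.$$

Here $W$ is a polynomial with $W(0)=1$. Thus $Q(t)=\sum_rQ_rt^r$ is a polynomial of degree less than $m$.

**Lemma 2.4.**

*(i) For $r\ge1$ and $-\delta\le t\le2$, $|Q^{(r)}(t)|\le3m^{2r}/(r-1)!$.*

*(ii) For $1/4\le t\le2$, $|Q(t)-\ln t|\le2/n$.*

*(iii) For $0<s\le3/2$ and $|t-s|\le\delta$,*

$$s|Q'(t)|\le6,\qquad s|Q(t)-\ln s|\le14\delta,\qquad s(Q(t)-\ln s)^2\lesssim1.$$

*Proof.* At $z=2\sin^2\theta$, the second factor of $W$ equals $\{\sin K\theta/(K\sin\theta)\}^2$. Hence, on $(0,2]$,

$$0\le W(z)\le(1-z/2)^K\min\{1,\,2/(K^2z)\},\qquad Q(t)-\ln t=\int_t^1\frac{W(z)}z\,dz. \tag{9}$$

This gives (ii), since $(7/8)^K\ln4\le2/n$.

The Markov brothers' inequality [18] implies $\|P^{(r)}\|_\infty\le m^{2r}\|P\|_\infty/r!$ on $[0,2]$ for every polynomial $P$ of degree at most $m$. Applied to $W$, it gives $0\le Q'(t)\le\min(m^2,1/t)$. Applied to $Q'$, it gives $|Q^{(r)}|\le m^{2r}/(r-1)!$ on $[0,2]$. Taylor expansion at zero extends this to $[-\delta,0]$ at the cost of a factor $e^{m^2\delta}<3$. This proves (i).

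For (iii), if $s\ge2\delta$ then $s|Q'(t)|\le s/t\le2$. Otherwise (i) gives $s|Q'(t)|\le6$. It follows that $s|Q(t)-Q(s)|\le6\delta$, while (9) gives $s|Q(s)-\ln s|\le2/K^2=8\delta$. This proves the second bound. The third follows from the second when $s\ge\delta^2$, and from $|Q(t)|\le6/\delta$ when $s<\delta^2$. □

Let $U_0=1$ and

$$U_r(x)=N^{-r}\sum_{i_1,\dots,i_r}\ \prod_{l=1}^ra(x)^Ta(Y_{i_l}),$$

where the sum is over ordered tuples of distinct indices in the batch $\mathcal Y_0$. Put

$$\hat Q(x)=\sum_rQ_rU_r(x),\qquad \Gamma=1-\int U_1w,\qquad \ell(x)=\ln w(x)+\hat Q(x)+\Gamma .$$

The function $\ell$ stands in for $\ln g$. The term $\Gamma$ cancels the first-order effect of model error. Our estimator is the average of $-\ell(X_i)$, with a truncation:

$$\hat H=-\frac1n\sum_{i=1}^n\ln u(X_i)+\Big[\frac1n\sum_{i=1}^n\{\ln u(X_i)-\ell(X_i)\}\Big]_0^{6\ln n}. \tag{10}$$

The brackets denote projection onto $[0,6\ln n]$. We replace the bracket by zero if the batches need more than $n$ observations, if $n<n_0$, or if $D>n^2$.

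### 2.3. Bias of $\hat H$

In this subsection and in Lemma 2.6, we condition on a pair $(w,a)$ satisfying (7). Let $c(x,y)=a(x)^T\Sigma a(y)/N$. We have

$$\sum_r\frac{z^r}{r!}U_r(x)=\prod_{Y\in\mathcal Y_0}\Big(1+\frac zN\,a(x)^Ta(Y)\Big).$$

By the product formula for a Poisson process, the product of these expressions at $(z,x)$ and $(z',y)$ has expectation $\exp\{zt(x)+z't(y)+zz'c(x,y)\}$. Comparing coefficients gives

$$E\hat Q(x)=Q(t(x)),\qquad \mathrm{Cov}(\hat Q(x),\hat Q(y))=\sum_{r\ge1}\frac{Q^{(r)}(t(x))\,Q^{(r)}(t(y))}{r!}\,c(x,y)^r. \tag{11}$$

Let $G=\{s\le3/2\}$. On $G$ we have $-\delta\le t\le2$. From (7),

$$\int w\le2+5\beta,\qquad \int_{\{s<1/3\}}w\le15\beta,\qquad \int_{G^c}w\le\int_{G^c}g\le3n^{-4}. \tag{12}$$

Define

$$\Delta=\frac1n\sum_{i=1}^n\{\hat Q(X_i)-\ln s(X_i)\}\mathbf 1_G(X_i).$$

When all $X_i$ lie in $G$, $\Delta+\Gamma$ is the average of $\ell(X_i)-\ln g(X_i)$.

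**Lemma 2.5.** $|E(\Delta+\Gamma)|\lesssim R(\rho+1/n)$.

*Proof.* We have $E\Gamma=-\int(t-s)w$. If $f=g$, then, with $0\ln0=0$,

$$E(\Delta+\Gamma)=\int_G\big\{s(Q(t)-\ln s)-(t-s)\big\}w-\int_{G^c}(t-s)w.$$

The last integral is at most $3n^{-4}$ in absolute value. On $\{s<1/3\}$, the expression in braces is at most $15\delta$ in absolute value. By (12), this set contributes $O(\delta\beta)=O(\rho)$.

On the rest of $G$ we have $t\ge1/4$. There the expression is bounded by

$$\frac{2s}n+|s\ln(t/s)-(t-s)|\lesssim\frac sn+(t-s)^2.$$

By Lemma 2.2, this contributes $O(1/n+\varepsilon)$.

In the other case of $(A_3)$, $t=s$ and $E\Gamma=0$. The same division of $G$ gives

$$|E\Delta|\le R\int_Gs|Q(s)-\ln s|\,w\lesssim R(\delta\beta+1/n).\qquad\square$$

### 2.4. Variance and Risk of $\hat H$

**Lemma 2.6.** $\mathrm{Var}(\Delta+\Gamma)\lesssim R^2(\rho^2+1/n)$.

*Proof.* We use $\Sigma\preceq2I$ and Bessel's inequality $\|\int a\varphi w\|^2\le\int\varphi^2w$. First,

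$$\mathrm{Var}\,\Gamma\le\frac2N\Big\|\int aw\Big\|^2\lesssim\frac{1+\beta}n.$$

Next, $|c(x,y)|\le\eta:=8/(A\ln n)\le1$, and

$$\int c(x,x)g(x)=\frac{\mathrm{tr}\,\Sigma^2}{N}\le\frac{4D}N,\qquad \iint c(x,y)^2g(x)g(y)=\frac{\mathrm{tr}\,\Sigma^4}{N^2}\le\frac{16D}{N^2}. \tag{13}$$

The second bound replaces the independence of histogram bins. By Lemma 2.4(i),

$$\Theta:=\sum_{r=1}^m\frac{\eta^{r-2}}{r!}\sup_{[-\delta,2]}|Q^{(r)}|^2\le\frac{9m^2}{\eta^2}\sum_{r\ge0}\frac{(m^4\eta)^r}{r!^3}\le\frac{9m^2}{\eta^2}\exp\{3(m^4\eta)^{1/3}\}.$$

Since $m\le18\ln n$, we have $m^4\eta\le8\cdot18^4(\ln n)^3/A$. For large $A$ the exponential is at most $n^{1/4}$, so $\Theta\lesssim n^{1/3}$.

Conditioning on $\mathcal Y_0$ gives

$$\mathrm{Var}\,\Delta\le\frac Rn\int_GE(\hat Q-\ln s)^2g+\mathrm{Var}\int_G\hat Qf. \tag{14}$$

By (11), on $G$,

$$E(\hat Q(x)-\ln s(x))^2\le(Q(t(x))-\ln s(x))^2+\Theta\,c(x,x).$$

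Lemma 2.4(iii), (12) and (13) then bound the first term of (14) by a constant times $R(1+\beta+\Theta D/n)/n$.

Expand the second term of (14) by (11). The term with $r=1$ is at most

$$\frac2N\Big\|\int_GaQ'(t)f\Big\|^2\le\frac{2R^2}N\int_G\{sQ'(t)\}^2w\lesssim\frac{R^2(1+\beta)}n.$$

For $r\ge2$ we use $|c|^r\le\eta^{r-2}c^2$. By (13), these terms sum to at most $16R^2\Theta D/N^2$. Finally,

$$\Theta D/n^2\lesssim\rho\,n^{-2/3}\ln n\lesssim\rho^2+1/n,$$

and (4) completes the proof. □

**Theorem 2.7.** *Under $(A_1)$–$(A_3)$, for every $n\ge2$, the estimator (10) satisfies*

$$\Big\{E\Big(\hat H+\frac1n\sum_{i=1}^n\ln g(X_i)\Big)^2\Big\}^{1/2}\le CR\Big(\frac D{n\ln n}+\varepsilon+\frac1{\sqrt n}\Big),$$

*where $C$ is an absolute constant.*

*Proof.* Let $S_i=\ln\{u(X_i)/g(X_i)\}\ge0$, and let $\bar S$ be their average. The quantity to be bounded is the bracket in (10) minus $\bar S$. By Markov's inequality,

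$$P(S_i>\ln D+z)\le Re^{-z},\qquad z\ge0. \tag{15}$$

If $n<n_0$ or $D>n^2$, the bracket is zero. In these cases

$$(E\bar S^2)^{1/2}\lesssim R(1+\ln D)\lesssim RD/(n\ln n).$$

Otherwise, let $\mathcal B$ be the event that (7) fails, or the batches need more than $n$ observations, or some $X_i\notin G$, or some $S_i>6\ln n$. Lemma 2.3, (12) and (15) give $P(\mathcal B)\lesssim Rn^{-3}$. By (15), the error has fourth moment $O(R\ln^4n)$. By the Cauchy-Schwarz inequality, $\mathcal B$ contributes $O(R/n)$ to its second moment.

Outside $\mathcal B$ we have $\bar S\in[0,6\ln n]$, so projection can only decrease the error. The absolute error is therefore at most $|\Delta+\Gamma|$. Lemmas 2.5 and 2.6 bound the second moment of this variable over the whole event (7). □

**Theorem 2.8.** *Let $\nu$ be $\sigma$-finite, let $\mathcal V\subset L^1(\nu)$ have dimension $D\ge1$, and let $n\ge4$. There is an estimator based on $n$ observations, depending only on $\nu$, $\mathcal V$ and $n$, such that (3) holds for every density $f\in\mathcal V$ with $\int f\ln^2f<\infty$. The constant $C$ in (3) is absolute.*

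*Proof.* By Auerbach's lemma, $\mathcal V$ has a basis $h_1,\dots,h_D$ of unit $L^1$ norm whose coordinate functionals have norm one. Every density in $\mathcal V$ is thus bounded by $u=\sum_i|h_i|$, and $\int u=D$. Restrict $\Omega$ to $\{u>0\}$.

Apply Theorem 2.7 with $f=g$, $\varepsilon=0$, and two subsamples of size $\lfloor n/2\rfloor$. The average of $-\ln f$ over the evaluation sample has mean $H(f)$ and variance $\mathrm{Var}_f[\ln f(X)]/\lfloor n/2\rfloor$. The triangle inequality gives (3). □

## 3. Estimation of Cross Entropy and KL-divergence

Write $H(f,g)=-\int f\ln g$ and $KL(f\|g)=\int f\ln(f/g)$. Formula (10) already estimates $H(f,g)$. To estimate the divergence, subtract from it a second copy of (10), trained on $n$ further observations from $f$ and evaluated at the same points $X_1,\dots,X_n$.

**Corollary 3.1.** *Let $\mathcal V\subset L^1(\nu)$ have dimension $D$, and let $n\ge2$. Suppose that $g\in\mathcal V$ and $f\le Rg$. Put $r_n=D/(n\ln n)+n^{-1/2}$.*

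*(1) If $\int f\ln^2g<\infty$, the cross entropy estimator has RMSE at most $CRr_n+\{\mathrm{Var}_f[\ln g(X)]/n\}^{1/2}$. Here $f$ need not belong to $\mathcal V$.*

*(2) If $f\in\mathcal V$, the KL-divergence estimator has RMSE at most $CRr_n$.*

*Proof.* Choose $u$ as in Theorem 2.8. Part (1) follows directly from Theorem 2.7. For (2), two applications of that theorem place the estimator within $CRr_n$, in $L^2$, of the average of $\ln(f/g)(X_i)$. Since $z\ln^2z\le1$ on $[0,1]$, we have $\int f\ln^2(f/g)\le1+\ln^2R$. □

The term $RD/(n\ln n)$ corresponds to the one found for finite alphabets by Han *et al.* [19] and Bu *et al.* [20].

## 4. Hyperspherical Models

Fix $p\ge2$ and put $d=p-1$. From now on, constants may depend on $p$. Densities are taken with respect to the uniform probability measure $\sigma$ on $\mathbb S^{p-1}$. Using surface area instead adds a known constant to the entropy. We consider two classes.

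- $\mathcal P_L$ consists of the densities that are polynomials of degree at most $L$. Here $D\asymp L^d$ is the dimension of that polynomial space on the sphere.
- $\mathcal M_\kappa$ consists of all mixtures, finite or not, of vMF densities proportional to $e^{\kappa'\mu^Tx}$, with $\mu\in\mathbb S^{p-1}$ and $0\le\kappa'\le\kappa$. Here $\kappa\ge2$ and we put $D=\kappa^{d/2}$.

In both classes $f\lesssim D$. For $\mathcal P_L$ this holds because the reproducing kernel in $L^2(\sigma)$ is bounded by its diagonal value $D$. For $\mathcal M_\kappa$ it holds for each component. Consequently,

$$\mathrm{Var}_f[\ln f(X)]\lesssim\ln^2D. \tag{16}$$

Let $\mathcal R_n(\mathcal F)$ denote the minimax RMSE for $H(f)$ over a class $\mathcal F$, based on $n$ observations.

### 4.1. Lower Bounds

Both classes are convex and rotation invariant, and contain the uniform density. Put $\omega=D^{-1/d}$. Each class contains a density $J$ depending only on the angle $\theta$ from a pole, with

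$$E_J\theta^2\lesssim\omega^2. \tag{17}$$

For $\mathcal M_\kappa$, take the vMF density of concentration $\kappa$. For $\mathcal P_L$, take the Jackson kernel proportional to $\{\sin(l\theta/2)/\sin(\theta/2)\}^{2d+4}$, with $l=1+\lfloor L/(d+2)\rfloor$. Then (17) follows because the ratio of sines is $O(\min(l,1/\theta))$, and has order $l$ for $\theta\le1/l$.

Each class also contains a density $J_0$ giving mass $O(D^{-2})$ to $\{x_1<0\}$. Take $J_0$ proportional to $e^{\kappa x_1}$ or to $(1+x_1)^L$.

**Lemma 4.1.** *Let $\mathcal F$ be $\mathcal P_L$ or $\mathcal M_\kappa$. If $D\ge D_0(p)$ and $n\ge D/\ln D$, then*

$$\mathcal R_n(\mathcal F)\gtrsim\frac D{n\ln D}+\frac{\ln D}{\sqrt n}.$$

*Proof.* We begin with the second term. Gibbs' inequality and (17) give

$$H(J)\le\ln\int e^{-\theta^2/\omega^2}d\sigma+\frac{E_J\theta^2}{\omega^2}\le-\ln D+C.$$

For $f_y=1-y+yJ$, write $H(f_y)=yH(J)+I(y)$. The function $I$ is the mutual information between the observation and its binary mixture label. It is concave with values in $[0,\ln2]$, so its slopes on $[1/4,3/4]$ are bounded.

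The entropies at $y=1/2$ and $y=1/2+1/(4\sqrt n)$ thus differ by at least a constant times $(\ln D)/\sqrt n$. By data processing, the KL-divergence of the second sample law from the first is at most $1/4$. Le Cam's two-point bound gives the second term. That term dominates when $n>D^2$, so assume now that $n\le D^2$.

We use the following consequence of Theorem 1 of [11]. There is an absolute $c_0>0$ such that, for all large $M$, every estimator of the entropy $H(P)$ of a distribution on $M$ symbols from $n'=\lfloor M/\ln M\rfloor$ observations has worst-case RMSE at least $c_0$.

Let $B$ be a large constant. Choose points $z_1,\dots,z_M$ in $\{x_1\le-1/2\}$ at mutual angular distance at least $2B\omega$, with $M\le D$ and $M\asymp B^{-d}D$. Let $J_i$ be $J$ with pole $z_i$. For $\alpha=n'/(2n)\le1/2$, put

$$f_P=(1-\alpha)J_0+\alpha\sum_{i=1}^MP_iJ_i\in\mathcal F.$$

Let $Z\in\{0,\dots,M\}$ be the mixture label of $X\sim f_P$. The chain rule gives

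$$H(f_P)=C_\alpha+\alpha H(P)-H(Z\mid X), \tag{18}$$

where $C_\alpha$ is known and does not depend on $P$. Moreover,

$$H(Z\mid X)= H(\mathbf 1\{Z=0\}\mid X)+\alpha H(Z\mid X,Z\ne0).$$

The sign of the first coordinate of $X$ predicts $\mathbf 1\{Z=0\}$ with error probability $O(D^{-2}+\alpha\omega^2)$. For fixed $B$ we have $\alpha\gtrsim1/(D\ln D)$. Fano's inequality therefore shows that the first term is $o(\alpha)$ as $D\to\infty$, uniformly in $P$ and $n$.

For the second term, condition on $Z\ne0$. Let $\theta$ be the distance from $X$ to $z_Z$, and let $V$ be the rank of $z_Z$ when the $z_i$ are ordered by distance from $X$. If $\theta<B\omega$, then $V=1$. Otherwise, a volume comparison gives $V\lesssim(\theta/(B\omega))^d$. Hence $E\ln V\lesssim B^{-2}$ by (17).

The pair $(X,V)$ determines $Z$. Gibbs' inequality with the probabilities $i^{-B}/\zeta(B)$, where $\zeta$ is the Riemann zeta function, gives

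$$H(Z\mid X,Z\ne0)\le H(V)\le\ln\zeta(B)+B\,E\ln V\le\ln\zeta(B)+C/B.$$

Choosing first $B$ and then $D_0$ large, we obtain $H(Z\mid X)\le c_0\alpha/4$ for all $P$.

Given $n'$ observations from $P$, we can simulate $n$ observations from $f_P$, unless more than $n'$ labels are nonzero. This happens with probability at most $e^{-n'/6}$. Let $\tilde H$ have worst-case RMSE $r$ over $\mathcal F$. Estimate $H(P)$ by $(\tilde H-C_\alpha)/\alpha$ if the simulation succeeds, and by zero otherwise. By (18),

$$c_0\le\frac r\alpha+\frac{c_0}4+e^{-n'/12}\ln M.$$

Thus $r\gtrsim\alpha\asymp D/(n\ln D)$. □

### 4.2. Convergence Rates

**Theorem 4.2.** *For spherical polynomial densities, if $D\ge D_0(p)$ and $n\ge D/\ln D$, then*

$$\mathcal R_n(\mathcal P_L)\asymp\frac D{n\ln D}+\frac{\ln D}{\sqrt n}.$$

*Proof.* Combine Lemma 4.1, Theorem 2.8 and (16), noting that $\ln n\ge\frac12\ln D$. □

The class $\mathcal M_\kappa$ is not contained in any finite-dimensional space, but it has the same threshold.

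**Theorem 4.3.** *If $D=\kappa^{d/2}\ge D_0(p)$ and $n\ge D/\ln D$, then*

$$\frac D{n\ln D}+\frac{\ln D}{\sqrt n}\ \lesssim\ \mathcal R_n(\mathcal M_\kappa)\ \lesssim\ \frac{D(\ln n)^{d/2}}{n\ln n}+\frac{\ln D}{\sqrt n}, \tag{19}$$

*and also*

$$\mathcal R_n(\mathcal M_\kappa)\lesssim\Big(\frac D{n\ln n}\Big)^{2/(d+2)}+\frac{\ln n}{\sqrt n}. \tag{20}$$

*For fixed $p$, $\kappa\to\infty$ and any sample sizes $n=n_\kappa$, we have $\mathcal R_n(\mathcal M_\kappa)\to0$ if and only if $n\ln\kappa/\kappa^{d/2}\to\infty$.*

*Proof.* The lower bound is Lemma 4.1.

For the upper bound in (19), let $S$ be the difference of two independent Poisson variables of mean $\kappa'/2$. Its characteristic function gives

$$e^{\kappa'(z-1)}=E\,T_{|S|}(z),\qquad -1\le z\le1.$$

Discard the terms with $|S|>L$, where $L=\lceil B(\sqrt{\kappa\ln n}+\ln n)\rceil$ and $B\ge1$. By Bernstein's inequality, the uniform error is at most

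$$2\exp\{-L^2/(2\kappa+2L)\}\le2n^{-B/4}.$$

Thus every $f\in\mathcal M_\kappa$ is within $q=CDn^{-B/4}$ of a polynomial of degree at most $L$. Conditions $(A_1)$ and $(A_2)$ hold with one cell, a constant $u$, a dimension bound

$$D'\lesssim B^d\{D(\ln n)^{d/2}+(\ln n)^d\},$$

and $\varepsilon=D'q$. Since $D\le n^2$, a large constant $B$ makes $\varepsilon\le1/n$. Theorem 2.7 and (16) give (19).

For (20), replace each observation $X$ by a draw $\tilde X$ from the Jackson kernel of degree at most $L$ with pole $X$. The density $\tilde f$ of $\tilde X$ belongs to $\mathcal P_L$. By Jensen's inequality, $H(\tilde f)\ge H(f)$.

The mixture formula extends $\ln f$ to a convex, $\kappa$-Lipschitz function on $\mathbb R^p$. By symmetry and (17), $E(\tilde X\mid X)=\lambda X$ with $0\le1-\lambda\lesssim L^{-2}$. The inequalities of Gibbs and Jensen now give

$$H(\tilde f)\le-E\ln f(\tilde X)\le-E\ln f(\lambda X)\le H(f)+C\kappa/L^2.$$

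Applying Theorem 2.8 to $\tilde f$ yields, for $L\ge2$,

$$\mathcal R_n(\mathcal M_\kappa)\lesssim\frac{\kappa}{L^2}+\frac{L^d}{n\ln n}+\frac{\ln L}{\sqrt n}.$$

The choice $L=\lceil(\kappa n\ln n)^{1/(d+2)}\rceil$ proves (20). The last assertion follows from (20), the lower bound, and the monotonicity of $\mathcal R_n$ in $n$. □

Theorem 2.7 also shows that the upper rate obtained in [14] for smoothness at most two holds on Hölder balls of every order.

**Corollary 4.4.** *Fix $\gamma>0$ and $B\ge1$. Consider the densities on $\mathbb S^{d}$, or on $[0,1]^d$, that are restrictions of functions of $C^\gamma$ Hölder norm at most $B$ on the ambient space. Over this class, the minimax RMSE is at most $C(d,\gamma,B)\{(n\ln n)^{-\gamma/(\gamma+d)}+n^{-1/2}\}$ for $n\ge2$.*

*Proof.* The entropy is bounded on the class, so we may assume that $n$ is large. Partition the domain by a grid of side $b$. Let $\mathcal V$ consist of the piecewise polynomials of degree less than $\gamma$. By Taylor's theorem, $(A_1)$ and $(A_2)$ hold with $u=B$, $D\asymp b^{-d}$ and $q\asymp\varepsilon\asymp b^\gamma$. The variance of $\ln f(X)$ is bounded. Apply Theorem 2.7 to two halves of the sample, with $b=(n\ln n)^{-1/(\gamma+d)}$. □

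### 4.3. Comparison with the knn Construction

Let $B_i$ be the cap centered at $X_i$ that reaches its $k$-th nearest neighbor, and let $\psi$ be the digamma function. In our normalization, the estimator of [2] is

$$H_{n,k}=\frac1n\sum_{i=1}^n\ln\{n\sigma(B_i)\}-\psi(k).$$

**Proposition 4.5.** *Let $p$ be fixed, $L\to\infty$ and $2\le n=o(L^d)$. There are $f_L\in\mathcal P_L$ such that, for every sequence $1\le k<n$,*

$$\liminf\,\{EH_{n,k}-H(f_L)\}\ge1-\ln2.$$

*Proof.* Let $\theta=\arccos x_1$. Take $f_L$ proportional to $1+\cos L\theta=1+T_L(x_1)$, and let $F$ be the corresponding probability measure. Averaging over the oscillations gives

$$H(f_L)\to-\frac1{2\pi}\int_0^{2\pi}(1+\cos z)\ln(1+\cos z)\,dz=\ln2-1.$$

Consider a cap $B$ of radius $\phi$ whose center has polar angle $\theta_0$. Each meridian meets $B$ in at most two arcs. Integration by parts bounds $\int\cos(L\theta)\sin^{d-1}\theta\,d\theta$ over such an arc by $C(\sin\theta_0+\phi)^{d-1}/L$. The meridians meeting $B$ have measure $O(\min\{1,\phi/\sin\theta_0\}^{d-1})$. Hence $\int_B\cos(L\theta)\,d\sigma=O(\phi^{d-1}/L)$. For large $L$ it follows that

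$$F(B)/\sigma(B)=1+O(1/(L\phi)),\qquad F(B)\le3\sigma(B).$$

The variable $F(B_1)$ has the $\mathrm{Beta}(k,n-k)$ distribution, which stochastically dominates $\mathrm{Beta}(1,n-1)$. Since $n=o(L^d)$, we obtain $L^d\sigma(B_1)\to\infty$ in probability. Thus $\ln\{\sigma(B_1)/F(B_1)\}$ tends to zero in probability and is bounded below by $-\ln3$. Finally,

$$EH_{n,k}=E\ln\frac{\sigma(B_1)}{F(B_1)}+\ln n-\psi(n).$$

Since $\ln n\ge\psi(n)$, Fatou's lemma gives $\liminf EH_{n,k}\ge0$. □

Therefore, when $D/\ln D\ll n\ll D$, the worst-case RMSE of (10) over $\mathcal P_L$ tends to zero, while that of the knn estimator does not, for any sequence $k$.

## 5. Discussion and Conclusions

The term $D/(n\ln n)$ in entropy estimation is attainable in every known linear family of dimension $D$, with an absolute constant. For spherical polynomials of large degree in fixed dimension and $n\ge D/\ln D$, the resulting rate is minimax and agrees with the finite-alphabet rate (2). For vMF mixtures, the sample size threshold is $\kappa^{(p-1)/2}/\ln\kappa$. On the ordinary sphere the two thresholds are $L^2/\ln L$ and $\kappa/\ln\kappa$.

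Several points are not settled here. The two sides of (19) differ by up to a factor $(\ln n)^{d/2}$, so the exact rate for vMF mixtures above the threshold is not determined. We do not claim that the logarithmic factor in Corollary 4.4 is optimal. The estimator requires knowledge of the linear space and the evaluation of integrals over $\Omega$. Its constants were chosen to simplify the proofs and are large, and we have not studied its numerical performance.

## References

1. Kozachenko, L.F.; Leonenko, N.N. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.* **1987**, *23*, 95–101.
2. Li, S.; Mnatsakanov, R.M.; Andrew, M.E. k-Nearest neighbor based consistent entropy estimation for hyperspherical distributions. *Entropy* **2011**, *13*, 650–667.
3. Penrose, M.D.; Yukich, J.E. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* **2013**, *23*, 2161–2211.
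4. Laurent, B. Efficient estimation of integral functionals of a density. *Ann. Stat.* **1996**, *24*, 659–681.
5. Berrett, T.B.; Samworth, R.J.; Yuan, M. Efficient multivariate entropy estimation via k-nearest neighbour distances. *Ann. Stat.* **2019**, *47*, 288–318.
6. Ghosh, S.; Guntuboyina, A.; Mukherjee, S.; Tran, H.-S. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, **2026**.
7. Özarslan, E.; Vemuri, B.C.; Mareci, T.H. Generalized scalar measures for diffusion MRI using trace, variance, and entropy. *Magn. Reson. Med.* **2005**, *53*, 866–876.
8. McGraw, T.; Vemuri, B.; Yezierski, R.; Mareci, T. Segmentation of high angular resolution diffusion MRI modeled as a field of von Mises-Fisher mixtures. *Lect. Notes Comput. Sci.* **2006**, *3953*, 463–475.
9. Paninski, L. Estimating entropy on m bins given fewer than m samples. *IEEE Trans. Inf. Theory* **2004**, *50*, 2200–2203.
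10. Valiant, G.; Valiant, P. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In Proceedings of STOC, 2011; pp. 685–694.
11. Wu, Y.; Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* **2016**, *62*, 3702–3720.
12. Jiao, J.; Venkat, K.; Han, Y.; Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* **2015**, *61*, 2835–2885.
13. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
14. Han, Y.; Jiao, J.; Weissman, T.; Wu, Y. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Stat.* **2020**, *48*, 3228–3250.
15. Lewis, D.R. Finite dimensional subspaces of $L_p$. *Studia Math.* **1978**, *63*, 207–212.
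16. Cohen, M.B.; Peng, R. $\ell_p$ row sampling by Lewis weights. In Proceedings of STOC, 2015; pp. 183–192.
17. Cohen, M.B.; Lee, Y.T.; Musco, C.; Musco, C.; Peng, R.; Sidford, A. Uniform sampling for matrix approximation. In Proceedings of ITCS, 2015; pp. 181–190.
18. Rivlin, T.J. *Chebyshev Polynomials*, 2nd ed.; Wiley: New York, NY, USA, 1990.
19. Han, Y.; Jiao, J.; Weissman, T. Minimax estimation of divergences between discrete distributions. *IEEE J. Sel. Areas Inf. Theory* **2020**, *1*, 814–823.
20. Bu, Y.; Zou, S.; Liang, Y.; Veeravalli, V.V. Estimation of KL divergence: Optimal minimax rate. *IEEE Trans. Inf. Theory* **2018**, *64*, 2648–2674.
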